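# Induction of the Effects of Actions from Incomplete Narratives: A Nearly Quadratic Lower Bound under Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otero's monotonic method induces action laws without frame axioms. It is efficient on complete narratives and extends, one effect at a time, to narratives with missing segments. We ask how much evidence is needed to learn both effects of a single fluent across missing segments. With $n$ actions and $r$ laws, $O(r\log n)$ narratives suffice for prediction if time is unlimited, and $O(n^2)$ suffice in polynomial time. Assuming that sparse learning parity with noise (LPN) is hard at low noise, we prove that the exponent 2 is optimal. For every $0<\varepsilon<1$, every polynomial-time method needs more than $n^{2-\varepsilon}$ narratives on some distribution, even if $r\le n^\varepsilon$ and the length of the narratives is a constant depending on $\varepsilon$. The bound holds whatever formalism the method uses, and it is nearly the square of the number of frame axioms that inertia saves. Assuming instead ordinary LPN with noise rate $(\log k)^2/k$ in dimension $k$, we prove the bound $\Omega(rn/\log^3 n)$ for $500\log^2 n\le r\le n$ and narratives with at most $n$ actions.

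## 1 Preliminaries

To induce the effects of actions is to recover action laws from narratives, which record the actions performed and the fluent values observed. Otero [1] showed how to do this without the frame problem. Inertia axioms account for persistence, and a monotonic method learns only the laws that cause change. The method is efficient on complete narratives. Its extension to narratives with missing segments comes with no guarantee of efficiency.

We ask how far that extension can be improved. If $r$ laws describe a domain with $n$ actions, one would like the evidence needed to grow with $r$ and hardly with $n$, as the description does. We show, under assumptions on the hardness of LPN, that no polynomial-time method achieves this.

Throughout, the domain has one fluent $f$ and $n$ action names. Truth values are elements of $\mathbb F_2$, with 1 for true. The weight $|z|$ of a binary vector is its number of ones. Logarithms are in base 2.

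**Definition 1** (*Description*) An action law is a clause of one of the forms

$$e(S)\leftarrow a(S),\ prev(S,PS)$$

$$e(S)\leftarrow a(S),\ prev(S,PS),\ \overline e(PS)$$

where $a$ is an action, $e$ is $f$ or $\neg f$, and $\overline e$ is the complement of $e$. A description is a set $H$ of action laws in which no action has laws for both effects applicable from the same previous value. It is used together with the inertia axioms for $e=f$ and $e=\neg f$,

$$e(S)\leftarrow prev(S,PS),\ e(PS),\ not\ \overline e(S).$$

For one fluent, these are exactly the action laws of [1] that are not frame axioms. Under a description, each action maps the previous value $x$ of the fluent to a new value in one of four ways.

| Kind of action | New value | Laws needed |
|---|---|---|
| inert | $x$ | 0 |
| setting | $1$ | 1 |
| clearing | $0$ | 1 |
| switch | $x+1$ | 2 |

Without inertia, every inert action would need two frame axioms.

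**Definition 2** (*Narrative*) A query $q=(v;a_1\dots a_p)$ gives the value $v$ of $f$ at situation 0 and the action $a_i$ performed at each situation $i$. Its outcome $H(q)$ is obtained by applying the maps of $a_1,\dots,a_p$ to $v$ in this order. A narrative is a pair $(q,H(q))$. The situations strictly between 0 and $p$ form its missing segment.

This agrees with the logic programming semantics. By induction on situations, the facts of $q$ together with $H$, the inertia axioms and the definition of $prev$ have exactly one answer set. In it, $f$ has the value $H(q)$ at situation $p$.

**Definition 3** (*Induction from $m$ Narratives*) A method is a randomized algorithm that receives $n$, a bound $r$, $m$ narratives and one further query, and predicts the outcome of that query. It is *efficient* if its running time is polynomial in $n$ and the size of its input.

It *succeeds on $(n,r,\ell)$ from $m$ narratives* if the following holds for every description with at most $r$ laws and every distribution on queries with at most $\ell$ actions. When the $m+1$ queries are drawn independently from the distribution, the prediction is wrong with probability at most $1/3$. Otherwise it *fails*.

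This is the prediction model of [2]. The method need not produce action laws, or any hypothesis at all. A lower bound in this model therefore applies to monotonic and nonmonotonic methods alike.

## 2 Induction Methods

We first give the upper bounds against which the lower bounds are measured. They all use standard online techniques.

Suppose that an online algorithm, told each outcome after predicting it, makes at most $T$ mistakes on any sequence of narratives. It yields a method that succeeds from $m=3T$ narratives. Choose $t$ uniformly in $\{0,\dots,m\}$, run the algorithm on the first $t$ narratives, and let it predict the query. The probability of error is the average probability of a mistake over $m+1$ rounds, which is at most $T/(m+1)$.

**Proposition 1.** (*Few Narratives*) *For every $\ell$, $O(r\log n)$ narratives suffice in each of these cases:*

- *a) the running time is unlimited;*
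- *b) the method is efficient, and the given narratives record $f$ at every situation;*
- *c) the method is efficient, and all laws are on one known effect $e$.*

*Proof.* In case (a), there are at most $(4n+1)^r$ descriptions. Predicting by the majority of those still consistent makes at most $r\log(4n+1)$ mistakes.

In case (b), record the pairs $(a,x)$ for which action $a$ has been seen to change the value $x$, and assume persistence otherwise. Every mistake reveals a new pair. Each law accounts for one pair, so there are at most $r$ mistakes.

In case (c), a query that starts with $e$ ends with $e$. A query that starts with $\overline e$ ends with $e$ iff it contains one of at most $r$ actions. Winnow [3] learns this disjunction with $O(r\log n)$ mistakes. ■

Cases (b) and (c) correspond to the two methods of [1]. With both effects and missing segments, efficient prediction is still possible from more evidence.

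**Proposition 2.** (*Quadratic Bound*) *An efficient method succeeds from $3(n+1)^2$ narratives, for all $r$ and $\ell$.*

*Proof.* Write the map of action $a$ as $x\mapsto\alpha_ax+\beta_a$. The online algorithm keeps a set $P$ of actions, initially empty. For each action $c\notin P$, and for an extra symbol $c=\bot$, it keeps an affine subspace $V_c\subseteq\mathbb F_2^n$, initially the whole space.

Consider a query $(v;a_1\dots a_p)$. If all its actions are in $P$, let $c=\bot$ and $\lambda(\xi)=v+\sum_i\xi_{a_i}$. Otherwise let $t$ be the last index with $a_t\notin P$, and let $c=a_t$ and $\lambda(\xi)=\sum_{i\ge t}\xi_{a_i}$. Predict $\lambda(\xi)$ for some $\xi\in V_c$. After a mistake with true outcome $y$, intersect $V_c$ with $\{\xi:\lambda(\xi)=y\}$. If $V_c$ becomes empty, move $c$ to $P$.

Two invariants hold: $\alpha_a=1$ for all $a\in P$, and $\beta\in V_c$ whenever $c=\bot$ or $\alpha_c=0$. Indeed, for such $c$ the first invariant gives $y=\lambda(\beta)$. So $V_c$ keeps $\beta$, and $c$ is not moved to $P$.

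Each mistake lowers the dimension of one of the $n+1$ subspaces or empties it. Hence there are at most $(n+1)^2$ mistakes. ■

**Proposition 3.** (*Short Narratives*) *For fixed $\ell$, an efficient method succeeds from $6(16(r+1))^\ell$ narratives.*

*Proof.* Let $F(v,u)=(-1)^{H(v;u)}$ for action words $u$ of length $p\le\ell$. Write $u_J$ for the subword at the positions in $J$, and define

$$\mu(v,u)=\sum_{J\subseteq\{1,\dots,p\}}(-1)^{p-|J|}F(v,u_J).$$

If $u$ contains an inert action, the terms cancel in pairs. So $\mu$ has at most $2(r+1)^\ell$ nonzero entries, each of absolute value at most $2^\ell$.

By Möbius inversion, $F(v,u)=\sum_J\mu(v,u_J)$. This is the inner product of $\mu$ with the vector that counts the pairs $(v,u_J)$, whose Euclidean norm is at most $2^\ell$. The perceptron algorithm [4] on these vectors makes at most $\|\mu\|^24^\ell\le2(16(r+1))^\ell$ mistakes. ■

## 3 Correspondence and Lower Bound

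We construct about $n^{2-\varepsilon}$ short narratives whose outcomes look random, although a small description explains all of them.

Consider a sequence of random pairs $(A,y)$, where $A$ is a binary matrix and $y$ has one bit for each row. Let $y'$ be uniform and independent of $A$. The sequence is *pseudorandom* if every family of circuits of size polynomial in the index distinguishes $(A,y)$ from $(A,y')$ with advantage tending to 0.

**Definition 4** (*Sparse LPN*) Let $0<\gamma<1/2$ and let $w$ be a positive integer. In dimension $k$, choose independently

- a matrix $A$ with $\lceil k^{1+\gamma}\rceil$ independent rows, each uniform among the vectors of weight $w$ in $\mathbb F_2^k$;
- a uniform vector $x\in\mathbb F_2^k$;
- a vector $\nu$ of independent bits, one for each row, each equal to 1 with probability $k^{\gamma-1}$.

*Sparse LPN holds for $\gamma$* if $(A,Ax+\nu)$ is pseudorandom for some constant $w$. The *low-noise sparse LPN assumption* is that it holds for every such $\gamma$.

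Assumptions of this kind go back to Alekhnovich [5]; see also [6,7]. The polynomial-time attack of Dao and Jain [7] needs noise rate $O(k^{\gamma/(w-1)-1}\log k)$. The rate here is polynomially larger when $w\ge3$.

The first step is the usual passage from pseudorandomness to unpredictability.

**Proposition 4.** (*Unpredictability*) *Let $(A,y)$ be pseudorandom, indexed by $n$, with $M\le n^2$ rows. Suppose that randomized circuits of polynomial size map $A$ alone to queries $q_1,\dots,q_M$ with at most $\ell$ actions each. Suppose also that for large $n$, with probability at least $0.95$, some description $H$ with at most $r$ laws has $H(q_i)=y_i$ for all $i$.*

*Then every efficient method fails on $(n,r,\ell)$ from $m$ narratives, for all large $n$ and all $m\le M/6$.*

*Proof.* Suppose that a method succeeds from some $m\le M/6$ narratives for infinitely many $n$. Given $(A,y)$, compute the queries and draw $i_1,\dots,i_{m+1}$ independently and uniformly from $\{1,\dots,M\}$. Give the method the pairs $(q_{i_j},y_{i_j})$ for $j\le m$ and the query $q_{i_{m+1}}$. Accept if it predicts $y_{i_{m+1}}$.

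Whenever $H$ exists, this is the experiment of Definition 3 for the uniform distribution on the list of queries. So the pseudorandom pair is accepted with probability at least $0.95\cdot\frac23=\frac{19}{30}$.

Now let $y$ be uniform. Unless $i_{m+1}$ repeats an earlier index, $y_{i_{m+1}}$ is independent of the input of the method. The probability of acceptance is therefore at most $\frac12+\frac m{2M}\le\frac7{12}$.

The advantage is at least $1/20$. Fixing the random choices by averaging gives circuits of polynomial size with this advantage, a contradiction. ■

The central step represents a sparse vector with nearly $n^2$ coordinates by a description on $n$ actions. Short linear forms in the vector correspond to short queries.

**Proposition 5.** (*Correspondence*) *Let $z\in\mathbb F_2^U$ have independent coordinates and expected weight at most $\rho$, where $\rho>0$. Let $N=\lfloor n/4\rfloor$, and let $K$ be an integer with $1\le K\le N$ and $|U|\le(N-1)\lfloor N/K\rfloor$.*

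*One can assign to each $h\in\mathbb F_2^U$ a query $q_h$ with at most $3|h|$ actions, and to each value of $z$ a description $H_z$ with at most $3|z|$ laws, with the following property. For any fixed $h_1,\dots,h_M$ of weight at most $D$,*

$$\Pr_z\big[H_z(q_{h_i})\ne\langle h_i,z\rangle\text{ for some }i\big]\le\frac{36\rho^2}{K}+M\left(\frac{2D\rho}{N}\right)^2.$$

*The map $h\mapsto q_h$ depends only on the distribution of $z$ and the parameters. It is computed by a circuit of size polynomial in $n$.*

*Proof.* 1. (*Blocks*) Let $p_u=\Pr[z_u=1]$. The *mass* of a set of coordinates is the sum of their $p_u$. Call $u$ *frequent* if $p_u>\rho/N$ and *rare* otherwise. There are at most $N$ frequent coordinates.

Let $b=\lfloor N/K\rfloor$. Scan the rare coordinates and collect them into blocks. Close the current block as soon as it has $b$ elements or mass at least $\rho/N$. Every block then has mass at most $2\rho/N$. At most $N-1$ blocks are closed for their size, at most $N$ are closed for their mass, and one may remain unfinished. So there are at most $2N$ blocks.

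Color the blocks cyclically with $K$ colors. Each color has at most $\lceil2N/K\rceil\le3N/K$ blocks, and hence mass at most $6\rho/K$. A rare coordinate has *address* $(c,j)$ if it is the $j$th element of a block of color $c$.

2. (*Queries*) Use an action $t_u$ for each frequent $u$, an action $g_B$ for each block $B$, and an action $s_{c,j}$ for each address. These are at most $N+2N+Kb\le n$ actions.

Fix $h$. For each block $B$ that meets the support of $h$, let $W_B$ be the word that lists the actions $s_{c,j}$ for the addresses of those $u\in B$ with $h_u=1$. The query $q_h$ starts from the value 0. For each of these blocks in turn it performs

$$W_B\ g_B\ W_B.$$

It ends by performing $t_u$ for every frequent $u$ with $h_u=1$. It has at most $3|h|$ actions. A circuit containing the table of blocks and addresses computes it from $h$.

3. (*Description*) Call a block *active* if $z$ is nonzero on it. The description $H_z$ is as follows.

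- The action $t_u$ is a switch if $z_u=1$.
- The action $g_B$ is clearing if $B$ is active.
- The action $s_{c,j}$ is a switch if some $u$ with address $(c,j)$ has $z_u=1$.
- All other actions are inert.

Each nonzero coordinate of $z$ accounts for at most three laws.

4. (*Outcomes*) Suppose that

- a) no two active blocks have the same color, and
- b) no $h_i$ has a support that meets two active blocks.

Let $h$ be one of the $h_i$. Every action in $W_B$ is inert or a switch, so $W_B$ adds a constant to the fluent.

If $B$ is inactive, then $g_B$ is inert and the two copies of $W_B$ cancel. The word $W_Bg_BW_B$ leaves the fluent unchanged.

If $B$ is active, then $g_B$ clears the fluent. By (a), for each $u\in B$, the action at the address of $u$ is a switch exactly when $z_u=1$. So the second copy of $W_B$ leaves the value $\sum_{u\in B}h_uz_u$.

By (b), at most one block in $q_h$ is active. After all the block words, the fluent therefore equals the sum of $h_uz_u$ over the rare coordinates. The actions $t_u$ add the remaining terms, so $H_z(q_h)=\langle h,z\rangle$.

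5. (*Probability*) Blocks are active independently, each with probability at most its mass. By a union bound over pairs of blocks, (a) fails with probability at most $K(6\rho/K)^2$. Each $h_i$ meets at most $D$ blocks, so (b) fails with probability at most $MD^2(2\rho/N)^2$. ■

The second term in the bound remains small until $M$ approaches $(n/\rho)^2$. This is the source of the exponent 2.

Sparse LPN does not fit Proposition 5 directly, because its secret $x$ is dense. We remove this obstacle by generating the secret from a smaller instance, and repeating.

**Proposition 6.** (*Sparse Seeds*) *Suppose that sparse LPN holds for $\gamma$, and let $M=M(n)$ be an integer with $n\le M\le n^2$. There are a constant $D$ and a pseudorandom pair $(G,Gz)$, indexed by $n$, such that for large $n$:*

- *a) $G$ has $M$ rows, each of weight at most $D$, and at most $DM$ columns;*
- *b) $z$ is independent of $G$, has independent coordinates, and has expected weight at most $n^{5\gamma}$.*

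*Proof.* Let $k_0=\lceil n^\gamma\rceil$ and $k_{j+1}=\min(\lceil k_j^{1+\gamma}\rceil,M)$. Let $L$ be the first index with $k_L=M$. Then $L\le L_0$, where $L_0$ is any integer constant with $\gamma(1+\gamma)^{L_0}\ge2$.

For each $j<L$, independently take the matrix $A_j$ and noise $\nu_j$ of Definition 4 in dimension $k_j$, keeping the first $k_{j+1}$ rows. Choose $x_0\in\mathbb F_2^{k_0}$ uniformly and set

$$x_{j+1}=A_jx_j+\nu_j,\qquad z=(x_0,\nu_0,\dots,\nu_{L-1}).$$

Expanding the recursion gives $x_L=Gz$, where $G$ is computed in polynomial time from the matrices $A_j$ alone.

By induction, each bit of $x_j$ is a sum of at most $(w+1)^j$ coordinates of $z$. Also $z$ has at most $(L+1)M$ coordinates. So (a) holds with $D=(w+1)^{L_0}$.

The coordinates of $z$ are independent of each other and of $G$. The expected weight of $\nu_j$ is at most $2k_j^{2\gamma}\le2n^{4\gamma}$. Hence that of $z$ is at most $k_0+2L_0n^{4\gamma}$, which gives (b).

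For pseudorandomness, let hybrid $j$ be the distribution of $(G,x_L)$ when $x_j$ is replaced by an independent uniform vector and the later vectors are computed from it. Hybrid 0 is $(G,Gz)$, and in hybrid $L$ the second component is uniform.

Suppose that circuits of polynomial size distinguish these two with constant advantage $\delta>0$ for infinitely many $n$. For each such $n$, they distinguish some hybrids $j$ and $j+1$ with advantage at least $\delta/L_0$. Given a sparse LPN challenge in dimension $k_j$, use its first $k_{j+1}$ rows as $(A_j,x_{j+1})$, and sample the other matrices and the later noise. A real challenge produces hybrid $j$, and a uniform one produces hybrid $j+1$.

Fix the sampled values by averaging. Since $k_j\ge n^\gamma$, the resulting circuits have size polynomial in $k_j$, and the dimensions $k_j$ are unbounded. This contradicts the assumption. ■

**Proposition 7.** (*Lower Bound*) *Let $0<\varepsilon<1$, and suppose that sparse LPN holds for $\gamma=\varepsilon/20$. There is a constant $\ell$ such that every efficient method fails on $(n,\lfloor n^\varepsilon\rfloor,\ell)$ from $m$ narratives, for all large $n$ and all $m\le n^{2-\varepsilon}$.*

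*Proof.* Take $(G,Gz)$ from Proposition 6 with $M=\lceil6n^{2-\varepsilon}\rceil$. Apply Proposition 5 with

$$\rho=n^{5\gamma}=n^{\varepsilon/4},\qquad K=\lceil n^{3\varepsilon/4}\rceil.$$

Its size condition holds for large $n$, because $|U|=O(n^{2-\varepsilon})$ and $(N-1)\lfloor N/K\rfloor=\Theta(n^{2-3\varepsilon/4})$.

Let $q_i$ be the query assigned to row $i$ of $G$. It has at most $\ell=3D$ actions. Since $z$ is independent of $G$, the probability bound of Proposition 5 applies for each fixed $G$. Thus $H_z(q_i)=(Gz)_i$ for all $i$, except with probability

$$\frac{36\rho^2}{K}+M\left(\frac{2D\rho}{N}\right)^2=O(n^{-\varepsilon/4})+O(n^{-\varepsilon/2}).$$

By Markov's inequality, $H_z$ has more than $n^\varepsilon$ laws with probability at most $3n^{-3\varepsilon/4}$. These probabilities tend to 0, so Proposition 4 applies. ■

**Corollary 1.** *Under the low-noise sparse LPN assumption, the following holds for every fixed $0<\delta\le1$. Descriptions of one fluent with at most $n^\delta$ laws can be efficiently predicted from $O(n^2)$ narratives of unrestricted length, and for no $\varepsilon>0$ from $O(n^{2-\varepsilon})$.*

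*Proof.* Use Proposition 2, and Proposition 7 with $\min(\delta,\varepsilon)/2$ in place of $\varepsilon$. ■

The length in Proposition 7 has to depend on $\varepsilon$. By Proposition 3, its conclusion is false when $\ell<2/\varepsilon-1$.

## 4 Example

To illustrate the correspondence, let $f$ say that a lamp is on. Take one frequent coordinate 0 and two blocks $B=\{1,2\}$ and $C=\{3,4\}$ of the same color. Coordinates 1 and 3 share an action $s_1$, and coordinates 2 and 4 share an action $s_2$. The other actions are $t_0$, $g_B$ and $g_C$.

Let $z_0=z_2=1$ and let the other coordinates be 0. Then $t_0$ and $s_2$ are switches, and $g_B$ turns the lamp off. The description is

$$\begin{aligned}
H_z=\{\ &f(S)\leftarrow t_0(S),prev(S,PS),\neg f(PS).\\
&\neg f(S)\leftarrow t_0(S),prev(S,PS),f(PS).\\
&f(S)\leftarrow s_2(S),prev(S,PS),\neg f(PS).\\
&\neg f(S)\leftarrow s_2(S),prev(S,PS),f(PS).\\
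&\neg f(S)\leftarrow g_B(S),prev(S,PS).\ \}
\end{aligned}$$

Three linear forms give the following narratives. Each starts with the lamp off, and of the values shown only the last is observed.

| Linear form | Actions | Values after each action |
|---|---|---|
| $z_2$ | $s_2\,g_B\,s_2$ | 1, 0, **1** |
| $z_4$ | $s_2\,g_C\,s_2$ | 1, 1, **0** |
| $z_0+z_2+z_4$ | $s_2\,g_B\,s_2\ s_2\,g_C\,s_2\ t_0$ | 1, 0, 1, 0, 0, 1, **0** |

The action $s_2$ is a switch because $z_2=1$, and it also stands for coordinate 4, where $z_4=0$. This does no harm. Inertia carries the value across $g_C$, so the second occurrence of $s_2$ undoes the first. A coordinate is thus named by a pair of actions, which is how $n$ actions can serve nearly $n^2$ coordinates.

## 5 Extended Lower Bound

Sparse LPN can be replaced by ordinary LPN [8]. The narratives become longer and the bound is weaker for small $r$. For $r=n$ and sufficiently low noise, it is tight up to a polylogarithmic factor.

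**Definition 5** (*LPN*) Let $1/k\le\eta(k)<1/2$. *LPN holds at noise rate $\eta$* if $(A,Ax+\nu)$ is pseudorandom for every number of rows polynomial in $k$. Here $A$ is a uniform matrix with $k$ columns, $x$ is uniform, and the bits of $\nu$ equal 1 with probability $\eta(k)$, all independently.

**Proposition 8.** (*Lower Bound Extended*) *There is an absolute constant $c>0$ with the following property. Suppose that LPN holds at noise rate $\eta$. Put $k=\lfloor n/2\rfloor$, write $\eta$ for $\eta(k)$, and let $r=r(n)$ be an integer with $200\eta n\le r\le n$. Then every efficient method fails on $(n,r,n)$ from $m$ narratives, for all large $n$ and all*

$$m\le\frac{c\,r}{\eta\log n}.$$

*Proof.* Let

$$b=\lfloor r/2\rfloor,\qquad d=\lceil3\log n\rceil,\qquad M=\left\lfloor\frac{b}{200\eta d}\right\rfloor.$$

The bounds on $r$ and $\eta$ give $M\le n^2$ and $M=\Theta(r/(\eta\log n))$.

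1. (*Sparse secret*) The pair $(A,Ax+\nu)$ with $M$ rows remains pseudorandom when the bits of $x$ are drawn like those of $\nu$ [9]. We recall the argument.

Take a challenge with $2k+M$ rows. Except with probability $2^{-k}$, its first $2k$ rows contain an invertible $k\times k$ submatrix $A_0$. Let $y_0$ and $\nu_0$ be the labels and noise of these $k$ rows, and let $A_1,y_1,\nu_1$ belong to the last $M$ rows. Output $A=A_1A_0^{-1}$ and $y=y_1+Ay_0$. The matrix $A$ is uniform. A real challenge gives $y=A\nu_0+\nu_1$, and a uniform challenge gives a uniform $y$. From now on we use this form of LPN.

2. (*Queries*) Use actions $t_1,\dots,t_k$ and $g_1,\dots,g_b$, which are at most $n$ in all. The query $q_i$ starts from the value 1. It first performs $d$ actions chosen independently and uniformly from $g_1,\dots,g_b$. It then performs $t_j$ for every $j$ with $A_{ij}=1$. It has at most $d+k\le n$ actions.

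3. (*Description*) Make $t_j$ a switch if $x_j=1$, and inert otherwise. Make $g_j$ inert if it occurs in some $q_i$ with $\nu_i=1$, and clearing otherwise. The inert actions among the $g_j$ thus form a Bloom filter [10] for the noisy rows.

We have $\mathbb E|x|\le r/400$ and $\mathbb E[d|\nu|]\le b/200$. By Markov's inequality, with probability at least $0.98$ both $|x|\le r/4$ and $d|\nu|\le b/2$. Condition on such $x$ and $\nu$. The description then has at most $b+2|x|\le r$ laws, and at most half of the $g_j$ are inert.

4. (*Outcomes*) If $\nu_i=1$, the first $d$ actions of $q_i$ are inert and leave the value 1. If $\nu_i=0$, these actions were chosen independently of the description. One of them is then clearing, except with probability at most $2^{-d}\le n^{-3}$.

So with conditional probability at least $1-1/n$, the value after the first $d$ actions of $q_i$ is $\nu_i$ for every $i$. The remaining actions add $(Ax)_i$. The hypothesis of Proposition 4 therefore holds with probability at least $0.98-1/n$, and every efficient method fails for $m\le M/6$. ■

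**Corollary 2.** *If LPN holds at noise rate $(\log k)^2/k$, every efficient method needs $\Omega(rn/\log^3n)$ narratives on $(n,r,n)$, for $500\log^2n\le r\le n$. If LPN holds at noise rate $k^{-\delta}$, where $0<\delta<1$, every efficient method needs $\Omega(n^{1+\delta}/\log n)$ narratives on $(n,n,n)$.* ■

The first noise rate is the one used in [11]. Under that assumption each law costs $\Omega(n/\log^3n)$ narratives, against $O(\log n)$ in Proposition 1. At $r=n$ the bound is within a factor $O(\log^3n)$ of Proposition 2.

## 6 Related Work and Discussion

Otero [1] observes that the extended method uses nondeterminate clauses, and cites the hardness of learning such clauses in general [12]. That observation gives no lower bound for action laws themselves. Our results do not contradict the correspondence in [1], which concerns one effect at a time. They limit every method that must predict a fluent with both effects unknown, including methods built on the partially observable action learning of Amir and Chang [13].

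Descriptions of one fluent are two-state automata over $n$ letters. The hardness results for automata in [14,15] concern larger automata, which under cryptographic assumptions cannot be efficiently learned at all. Here efficient learning is possible, and the question is how much evidence it takes. Switches alone encode sparse parities, but no superlinear bound can come from them, since Gaussian elimination learns parities from $O(n)$ examples. We know of no earlier superlinear lower bound for two-state automata.

Gaps between the evidence needed with and without a time limit were proved by Decatur, Goldreich and Ron [16], by Servedio [17], and by Blanc, Koch, Strassle and Tan [18]. These works use more general assumptions than ours, and concept classes designed for the purpose. Daniely, Linial and Shalev-Shwartz [19] obtain a gap for halfspaces over sparse vectors in the agnostic setting. In our case the hypothesis language was fixed in [1], the evidence is free of noise, and the exponents of the upper and lower bounds agree.

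Several ingredients come from earlier work.

- Proposition 2 applies the online learning of linear spaces [20] in layers, in the spirit of the algorithm for width-two branching programs in [21].
- Proposition 4 is a standard argument, used for instance in [15].
- Iterating LPN, as in Proposition 6, is a known device in work on pseudorandom correlation functions [22,23]. We claim no novelty for it.
- Representing a long sparse vector by products of entries of short vectors is used by Jain, Lin and Sahai [24], and for sparse LPN by Ragavan, Vafa and Vaikuntanathan [25].

The new step is Proposition 5. Product representations are normally used by adding many products, whereas a clearing action erases everything the fluent has accumulated. Proposition 5 shows that one nonzero product per narrative is enough for nearly $n^2$ narratives, and that inertia cancels the others.

Some assumption is unavoidable. If P = NP, a consistent description with at most $r$ laws can be found in polynomial time, and $O(r\log n)$ narratives suffice. Our hard distributions are specially constructed, and our hard descriptions use switches. We leave open whether a number of narratives polynomial in $r$ and $\log n$ suffices for efficient induction without switches, and whether ordinary LPN gives the bound $n^{2-\varepsilon}$ when $r=n^\varepsilon$.
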